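\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Inter}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\med}{med}

\title{Detecting and dating abrupt changes of a Gaussian process\\ with arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian sample of length $N$ consists of an unknown number of segments, each centered and stationary after a known number of differencings. Nothing is assumed about the spectral measures or the correlations between segments. The size $\Delta$ of a change is the largest relative change of variance over all filters of length $p$. For fixed $p$ and a fixed error probability, a procedure using neither $p$ nor $\Delta$ detects a change between segments of length at least $n$ when $\Delta\log n\ge C\sqrt{\log N}$, and dates it within $\exp(C/\Delta^2)$ observations. Its probability of any false detection is at most $1/N$. For small $\Delta$, both bounds are minimax up to the constants $C$. For piecewise long memory processes and fractional Brownian motions with fixed parameters, the number of changes is thus estimated consistently and their rescaled instants at rate $N$, with no restriction on the spread of the exponents.

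\medskip
\noindent{\bf Résumé}

\smallskip
\noindent{\bf Détection et datation de ruptures d'un processus gaussien de dépendance quelconque.}
Un échantillon gaussien de taille $N$ est formé d'un nombre inconnu de segments, centrés et stationnaires après un nombre connu de différenciations, de mesures spectrales quelconques. La taille $\Delta$ d'une rupture est le plus grand changement relatif de variance parmi les filtres de longueur $p$. Pour $p$ et un risque fixés, une même procédure détecte une rupture entre des segments de longueur au moins $n$ dès que $\Delta\log n\ge C\sqrt{\log N}$, et la date à $\exp(C/\Delta^2)$ observations près. Pour $\Delta$ petit, ces bornes sont minimax aux constantes $C$ près.
\end{abstract}

\section*{Version française abrégée}

Les vitesses d'estimation d'un instant de rupture reposent d'ordinaire sur une hypothèse quantitative de dépendance: modèle spectral paramétrique \cite{LL}, décroissance polynomiale des corrélations \cite{BWZ}, ou développement de la densité spectrale en zéro \cite{BK,BG}. Dans ce dernier cadre, Bardet et Kammoun \cite{BK} partent d'un théorème de la limite centrale pour les variances d'ondelettes et obtiennent une vitesse inférieure à $N$. Si les segments sont seulement stationnaires et ergodiques, les instants de rupture renormalisés peuvent être estimés lorsque leur nombre est connu \cite{KR}, mais ce nombre ne peut pas l'être \cite{Ry}.

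Nous montrons que le caractère gaussien suffit pour compter et dater les ruptures, avec des bornes uniformes. L'énergie d'un signal filtré est comparée de part et d'autre d'un instant, à de nombreuses échelles. La médiane de ces écarts est normalisée, puis maximisée sur tous les filtres d'une longueur donnée (voir (\ref{stat})): l'ondelette est donc choisie par les données. Cette statistique vérifie une même inégalité de déviation pour toutes les suites gaussiennes stationnaires centrées (Theorem \ref{null}). On en déduit un estimateur du nombre de ruptures, des estimateurs de leurs instants et des intervalles de confiance (Theorem \ref{upper}). À longueur de filtre et risque fixés, et pour de petites ruptures, le seuil de détection et le logarithme de l'erreur de datation sont d'ordre optimal (Theorem \ref{lower}).

La section \ref{appli} reprend les deux modèles de \cite{BK}, les processus à longue mémoire et les mouvements browniens fractionnaires par morceaux. À paramètres fixés, la vitesse $N$ y est atteinte sans connaître le nombre de ruptures. Les preuves sont réunies dans la section \ref{proofs}.

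\section{Assumptions and main results}

Let $(X_1,\ldots,X_N)$ be observed, and let $d\ge0$ be a known integer. Write $Z=\nabla^dX$, where $(\nabla X)_t=X_{t+1}-X_t$. One takes $d=0$ for long memory series, $d=1$ for self-similar series with stationary increments, and a larger $d$ to remove polynomial trends. The only assumption is the following.

\medskip
\noindent{\bf Assumption G:} The vector $X$ is Gaussian. There exist $m\ge0$ and integers $0=k_0^*<k_1^*<\cdots<k_{m+1}^*=N$ such that, for $0\le i\le m$, the vector $(Z_t)_{k_i^*<t\le k_{i+1}^*-d}$ is distributed as a piece of a centered stationary sequence, with spectral measure $\mu_i$.

\medskip
The number $m$, the instants $k_i^*$ and the measures $\mu_i$ are unknown and may depend on $N$. The segments need not be ergodic or independent, and their covariance matrices may be singular.

For a filter $a\in\Real^p$, set $Y^a_t:=\sum_{l=0}^{p-1}a_lZ_{t+l}$, and let $V_i(a):=\int|\sum_la_le^{\mathrm{i}l\lambda}|^2\mu_i(d\lambda)$ be its variance in segment $i$. For $1\le i\le m$, define the size and the spacing of the $i$-th change by
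$$
\Delta_i(p):=\sup_{a\in\Real^p}\frac{|V_i(a)-V_{i-1}(a)|}{\max(V_i(a),V_{i-1}(a))},\qquad
n_i:=\min(k_i^*-k_{i-1}^*,\,k_{i+1}^*-k_i^*),
$$
with $0/0=0$. If $\mu_i\ne\mu_{i-1}$, some autocovariance changes, so $\Delta_i(p)>0$ for $p$ large enough. The size $\Delta_i(p)$ is at least the relative change of any wavelet variance computed from $p$ consecutive values of $Z$, however small that variance is.

Fix a real odd Schwartz function $\phi$ with $\int_0^\infty\phi=1$, whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. An example is $\phi(x)=\int\chi(\xi)\sin(x\xi)\,d\xi$, with $\chi\in C_c^\infty(1,2)$ and $\int\chi(\xi)\xi^{-1}d\xi=1$. Throughout, $c,C,C_0,C_1,\ldots$ and a large power of two $J_0$ depend only on $\phi$ and $d$. The constants $c_\eps,C_\eps$ also depend on $\eps$.

The numbers $J\in\{J_0,2J_0,4J_0,\ldots\}$ are called \emph{levels}. At level $J$, set
$$
p_J:=\lfloor J/\log J\rfloor,\qquad b:=2^{4J},\qquad w(s):=b^{-1}e^{-|s|/b}\,\mathbf 1_{J<|s|\le2^{5J}},\qquad \phi_j(s):=2^{-j}\phi(2^{-j}s).
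$$
For an instant $t$, a filter $a\in\Real^{p_J}$ and $J<j\le2J$, define
\begin{gather*}
Q_j(a):=\sum_{J<|s|\le2^{3J}}\phi_j(s)\,(Y^a_{t+s})^2,\qquad
P_j(a):=\sum_{J<|s|\le2^{3J}}|\phi_j(s)|\,(Y^a_{t+s})^2,\\
S(a):=\sum_sw(s)\,(Y^a_{t+s})^2+\frac1J\sum_{j=J+1}^{2J}P_j(a).
\end{gather*}
Thus $Q_j$ compares the energies on the two sides of $t$ at scale $2^j$, and $S$ is a local variance. The terms with $|s|\le J$ are left out because a filter straddling a change can have an arbitrarily large output. The statistic is
\begin{equation}\label{stat}
T_J(t):=\sup_{a\in\Real^{p_J}}\frac{\med_j|Q_j(a)|}{S(a)},
\end{equation}
where $\med_j$ is the $(J/2)$-th largest of the $J$ values. Since $|Q_j|\le P_j$, one has $T_J(t)\le2$. Choose $J_0$ so that $p_J+d\le J$ at all levels. Then $T_J(t)$ depends only on the observations in the \emph{window}
$$
I_J(t):=\{t-h_J,\ldots,t+h_J\},\qquad h_J:=2^{5J+1}.
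$$
The first result says that no stationary Gaussian sequence is likely to imitate an abrupt change, even through a filter chosen after seeing the data.

\begin{theorem}\label{null}
There exists $C_0$ such that, for every centered stationary Gaussian sequence $Z$, every level $J$, every $t$ and every $u\ge J$,
\begin{equation}\label{dev}
\Prob\Big(T_J(t)>C_0\frac{\sqrt u}{J}\Big)\le e^{-u}.
\end{equation}
\end{theorem}

From now on, only windows included in $\{1,\ldots,N\}$ are considered. A window \emph{contains the change} $k_i^*$ if it contains both $k_i^*$ and $k_i^*+1$. The estimators are built in two steps.
\begin{itemize}
\item \emph{Counting.} Flag $I_J(t)$ if $T_J(t)>C_0\sqrt{3\log N}/J$. Go through the flagged windows by increasing level, and from left to right within a level. Keep a window if it is disjoint from those already kept. Let $\widehat m$ be the number of kept windows.
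\item \emph{Dating.} Start a chain of windows from each kept window. From $I_{2J}(t)$, with $J\ge J_0$, move to the leftmost $I_J(t')$ such that $t'\in I_{2J}(t)$ and $T_J(t')>3C_0/\sqrt J$. Stop when no move is possible. The estimator $\widehat k$ is the center of the last window. For $\alpha\in(0,1)$, the interval $\widehat I(\alpha)$ is the last window of level at least $\log(2/\alpha)$, or the first window if there is none.
\end{itemize}

\begin{theorem}\label{upper}
Under Assumption G, the following statements hold.
\begin{itemize}
\item[(i)] With probability at least $1-1/N$, every kept window contains a change, and therefore $\widehat m\le m$. With probability at least $1-1/N-m\alpha$, each of the $\widehat m$ intervals $\widehat I(\alpha)$ contains a change.
\item[(ii)] For every $\eps\in(0,1)$ there exists $C_\eps$ with the following property. Let $1\le i\le m$, $p\ge1$ and $0<\Delta\le\Delta_i(p)$ satisfy
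\begin{equation}\label{cond}
\log n_i\ge C_\eps\Big(\frac{\sqrt{\log N}}{\Delta}+p\log(2p)\Big).
\end{equation}
Then, with probability at least $1-\eps-1/N$, exactly one kept window contains the change $k_i^*$, it contains no other change, and the estimator and interval derived from it satisfy
\begin{equation}\label{rate}
\max\big(|\widehat k-k_i^*|,\ |\widehat I(\eps)|\big)\le\exp\Big(C_\eps\big(\Delta^{-2}+p\log(2p)\big)\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The bound (\ref{rate}) does not depend on $N$, and depends on the spectral measures only through $\Delta$ and $p$. Errors bounded in probability were obtained for parametric spectral densities in \cite{LL}, and for one change of the marginal law under polynomial decay of correlations in \cite{BWZ}. Changes of wavelet variances are studied in \cite{BK,KMR} through central limit theorems. For stationary ergodic segments, \cite{KR} gives an error $o(N)$ when $m$ is known, and $m$ cannot be estimated consistently in that class \cite{Ry}. Gaussianity therefore cannot simply be replaced by ergodicity in Theorem \ref{upper}.
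\end{remark}

The next result shows that the terms in $\Delta$ in (\ref{cond}) and (\ref{rate}) are necessary. It is stated for $p=1$, and applies to every $p$ because $\Delta_i(p)\ge\Delta_i(1)$.

\begin{theorem}\label{lower}
Let $0<\Delta\le1/2$. All the laws below satisfy Assumption G.
\begin{itemize}
\item[(i)] For every $\eps\in(0,1)$ there exists $c_\eps>0$ with the following property. Let $n$ be an integer with $2\le n\le N/4$ and $\Delta\log n\le c_\eps\sqrt{\log N}$. For any test of $m=0$ against the alternative
$$
m=2,\qquad \min(n_1,n_2)\ge n,\qquad \min(\Delta_1(1),\Delta_2(1))\ge\Delta,
$$
the sum of the two maximal error probabilities is at least $1-\eps$.
\item[(ii)] Let $h\ge2$ be an integer with $h^2\le N/4$. For any estimator $\widetilde k$, there is a law with $m=1$, $n_1\ge N/4$ and $\Delta_1(1)\ge\Delta$ under which
$$
\Prob\big(|\widetilde k-k_1^*|\ge h/2\big)\ge1-C\Delta^2\log h-\frac{\log2}{\log h}.
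$$
\end{itemize}
\end{theorem}

Thus, for fixed $p$ and $\eps$ and small $\Delta$, the minimax detection boundary is $\Delta\log n\asymp\sqrt{\log N}$. For $N$ large, the logarithm of the minimax dating error has order $\Delta^{-2}$.

\begin{remark}
For a change of mean in independent Gaussian noise, the dating error itself has order $\Delta^{-2}$ (see \cite{VFLR}). The exponential is the price of arbitrary dependence. The least favorable noise in Section \ref{lowerproof} has a $1/f$ spectrum, which is the boundary between the two models of \cite{BK}. The constants in the proofs are very large, so the procedure establishes what is possible and is not calibrated for practical use. The term $p\log(2p)$ is not claimed to be optimal.
\end{remark}

\begin{remark}
The selection of the narrowest flagged windows comes from \cite{BCF,Fr}. Grouping a finite set of frequencies scale by scale, as in Lemma \ref{fixed}, is familiar from multi-frequency estimates in ergodic theory \cite{Bo}. The integration over filters in Section \ref{nullproof} is a form of the method of mixtures \cite{PKL}. A second moment computation with logarithmically correlated signals, as in Section \ref{lowerproof}, appears in \cite{DM}.
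\end{remark}

\section{Applications}\label{appli}

In the asymptotic statements, $m$ and $0<\tau_1^*<\cdots<\tau_m^*<1$ are fixed and $k_i^*=[N\tau_i^*]$. The kept windows are numbered from left to right, and $\widehat\tau_i:=\widehat k_i/N$, with $\widehat\tau_i:=0$ for $i>\widehat m$.

\subsection{Piecewise long memory Gaussian processes}

In \cite{BK}, segment $i$ has spectral density $|\lambda|^{-D_i}f_i^*(\lambda)$, with $D_i\in(0,1)$, $f_i^*(0)>0$ and $f_i^*(\lambda)=f_i^*(0)+O(\lambda^2)$. Consecutive exponents are distinct. This is a particular case of the following statement.

\begin{cor}\label{corLRD}
Under Assumption G, suppose that the measures $\mu_i$ do not depend on $N$ and that $\mu_i\ne\mu_{i-1}$ for $1\le i\le m$. Then, as $N\to\infty$,
\begin{equation}\label{cons}
\Prob(\widehat m=m)\to1\qquad\mbox{and}\qquad N\max_{1\le i\le m}|\widehat\tau_i-\tau_i^*|=O_{\Prob}(1).
\end{equation}
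\end{cor}

Indeed, there are fixed $p$ and $\Delta>0$ with $\Delta_i(p)\ge\Delta$ for all $i$. For each $\eps$, condition (\ref{cond}) holds for large $N$. It remains to apply Theorem \ref{upper} to the $m$ changes.

The rate in \cite{BK} is $N^{2/5-\kappa}$ for any $\kappa>0$, with $m$ known. The local Whittle method of \cite{BG} estimates $m$, with a proved rate that also stays below $N^{2/5}$. Corollary \ref{corLRD} needs no expansion of the spectral density. It counts all changes of spectrum, including those that leave the exponent unchanged.

\subsection{Piecewise fractional Brownian motions}

Now let $X$ be Gaussian, and let its increments in segment $i$ be those of a fractional Brownian motion with parameters $H_i\in(0,1)$ and $\sigma_i^2>0$. Take $d=1$.

\begin{cor}\label{corFBM}
If $|H_i-H_{i-1}|\ge\delta>0$ and $\delta\log n_i\ge C_\eps\sqrt{\log N}$, then, with probability at least $1-\eps-1/N$, the change $k_i^*$ is detected and dated within $\exp(C_\eps/\delta^2)$ observations. If the exponents are fixed and consecutive ones are distinct, (\ref{cons}) holds, even when the $\sigma_i$ depend on $N$.
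\end{cor}

Indeed, the filters $(1,0)$ and $(1,1)$ have variances $\sigma_i^2$ and $4^{H_i}\sigma_i^2$. One of them must change by a factor of at least $2^\delta$. Hence $\Delta_i(2)\ge1-2^{-\delta}\ge\delta/2$, and Theorem \ref{upper} applies.

\begin{remark}
The result of \cite{BK} requires $A:=\max_iH_i-\min_iH_i<1/2$, and its rate $N^{2(1-2A)/3-\kappa}$ worsens as $A$ grows. Here $A$ is unrestricted, and the bound improves with the size of the change. The dependence on $\delta$ comes from the general theorem and is not claimed to be sharp in this parametric model.
\end{remark}

\section{Proofs}\label{proofs}

The difficulty in Theorem \ref{null} is that, without ergodicity, $S(a)$ can be much smaller than $\Var Y_0^a$, especially when $a$ depends on the data. Lemma \ref{fixed} treats one filter in terms of its true variance. Lemma \ref{tilt} shows that a stationary Gaussian sequence, reweighted to have a small empirical variance, is locally close to another stationary sequence with a small true variance. An integration over $a$ then combines the two.

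For $f$ in a Gaussian Hilbert space, $f\otimes f$ denotes the operator $g\mapsto\Esp[fg]\,f$. Four classical facts are used.
\begin{itemize}
\item[(F1)] Let $(f_s)$ be centered and jointly Gaussian, with $\sum|c_s|\Esp f_s^2<\infty$. Then $q=\sum c_sf_s^2$ equals $\sum\kappa_l\gamma_l^2$, where the $\gamma_l$ are independent standard normal variables and the $\kappa_l$ are the eigenvalues of $\sum c_sf_s\otimes f_s$. For $x>0$,
$$
\Prob\big(q-\Esp q>2\|\kappa\|_2\sqrt x+2\|\kappa\|_\infty x\big)\le e^{-x}
$$
(see \cite[Chapter 2]{BLM}). If all $c_s\ge0$, it follows that $\Prob(q>2\Esp q+3\|\kappa\|_\infty x)\le e^{-x}$.
\item[(F2)] A polynomial $q$ of degree at most $2p$ in a Gaussian vector satisfies $\|q\|_4\le3^p\|q\|_2$ (see \cite[Chapter 5]{Ja}). With H\"older's inequality $\|q\|_2\le\|q\|_{1/2}^{1/7}\|q\|_4^{6/7}$, this gives $(\Esp q)^{1/2}\le27^p\,\Esp\sqrt q$ when $q\ge0$.
\item[(F3)] A polynomial $q$ of degree at most two in a Gaussian vector, with $\|q\|_2>0$, satisfies $\Prob(|q|\le y\|q\|_2)\le C\sqrt y$ for all $y>0$ (see \cite{CW}).
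\item[(F4)] A positive semidefinite $L\times L$ Toeplitz matrix of rank $r<L$ has entries $\int e^{\mathrm{i}(l-l')\theta}\nu(d\theta)$, for a positive measure $\nu$ with $r$ atoms (Carath\'eodory's theorem, see \cite[Chapter 4]{GS}).
\end{itemize}
Inequalities that hold for all large $J$ are ensured by the choice of $J_0$.

\subsection{One filter with a given variance}

\begin{lemma}\label{fixed}
Let $(Y_s,\xi_s)_{s\in\Inter}$ be centered and jointly Gaussian. Suppose that $Y$ is stationary with variance at most $\sigma^2$, and that $\Var\xi_s\le2^{-J}\sigma^2$ for $|s|\le2^{3J}$. Compute $Q_j$ and $P_j$ at $t=0$ with $Y+\xi$ in place of $Y^a$. Let $u\ge J$ and $\tau:=\sigma\sqrt u/J$. With probability at least $1-e^{-u}$, all but at most $J/8$ indices $j\in(J,2J]$ satisfy
$$
|Q_j|\le C\big(\tau\sqrt{P_j}+\tau^2\big).
$$
\end{lemma}

\begin{proof}
Take $\sigma=1$, and let $\mu$ be the spectral measure of $Y$. Distances between frequencies are measured on the circle. By Poisson summation, $\Phi_j(x):=\sum_s\phi_j(s)e^{\mathrm{i}sx}$ is bounded by $C$ and vanishes unless $2^{-j}\le|x|\le2^{1-j}$. For real sequences, set
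$$
[f,g]_j:=\sum_{s\in\Inter}\phi_j(s)f_sg_s,\qquad \|f\|_j^2:=\sum_{s\in\Inter}|\phi_j(s)|f_s^2,
$$
so that $|[f,g]_j|\le\|f\|_j\|g\|_j$. Suppose that $f$ and $g$ are the spectral components of $Y$ on symmetric sets $\Omega$ and $\Omega'$. Then $[f,g]_j$ is the quadratic form associated with the operator on $L^2(\mu)$ whose kernel is
\begin{equation}\label{kernel}
\mathbf 1_\Omega(\lambda)\,\Phi_j(\lambda-\lambda')\,\mathbf 1_{\Omega'}(\lambda').
\end{equation}
In particular, it is almost surely zero when this kernel vanishes.

\emph{Step 1: removing a few scales.}
Let $K:=J/256$. Take $0$, $\pi$, at most $K$ quantiles of $\mu$ in $(0,\pi)$, and their opposites. This gives a symmetric set $\Theta$, with $|\Theta|\le4K$, such that each open arc between consecutive points has mass at most $1/K$. These arcs are called gaps.

Call $j$ \emph{bad} if two points $\theta,\theta'\in\Theta$ satisfy $2^{-j-1}\le|\theta-\theta'|\le3\cdot2^{-j}$. Let $\mathcal N(x)$ be the largest size of a subset of $\Theta$ with mutual distances at least $x$. If $j$ is bad, take a subset attaining $\mathcal N(2^{3-j})$. At most one of its points lies at distance less than $4\cdot2^{-j}$ from $\theta$. Removing that point, if any, and adding $\theta$ and $\theta'$ shows that
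$$
\mathcal N(2^{-j-1})\ge\mathcal N(2^{3-j})+1 .
$$
Since $\mathcal N$ is monotone and bounded by $|\Theta|$, summing over $j$ shows that at most $4|\Theta|\le J/16$ indices are bad.

\emph{Step 2: decomposing the other scales.}
Let $\rho(\lambda)$ be the distance from $\lambda$ to $\Theta$. Write $Y=Y^{j,0}+Y^{j,1}+Y^{j,2}$, the sum of the spectral components on
$$
\Omega_j^0:=\{\rho\le2^{-j}/4\},\qquad \Omega_j^1:=\{2^{-j}/4<\rho\le3\cdot2^{-j}\},\qquad \Omega_j^2:=\{\rho>3\cdot2^{-j}\}.
$$
By (\ref{kernel}), $[Y^{j,0},Y^{j,2}]_j=0$. If $j$ is not bad, then also $[Y^{j,0},Y^{j,0}]_j=0$. For such $j$,
$$
[Y-Y^{j,1},Y-Y^{j,1}]_j=E_j,\qquad\mbox{where } E_j:=[Y^{j,2},Y^{j,2}]_j .
$$
Set $F_s:=(Y_s+\xi_s)\mathbf 1_{J<|s|\le2^{3J}}$ and $R:=F-Y$. Then $Q_j=[F,F]_j$, $P_j=\|F\|_j^2$, and $Y-Y^{j,1}=F-(Y^{j,1}+R)$. Expanding the last display gives, when $j$ is not bad,
\begin{equation}\label{split}
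|Q_j|\le|E_j|+2\sqrt{P_j}\,G_j+G_j^2,\qquad G_j:=\|Y^{j,1}+R\|_j .
\end{equation}

\emph{Step 3: summing over scales.}
For fixed signs $e_j=\pm1$, the form $\sum_je_jE_j$ has mean zero because $\phi$ is odd. Its kernel is bounded by $C$, since at most two of the $\Phi_j$ are nonzero at any point. The kernel vanishes unless $\lambda$ and $\lambda'$ lie in the same gap, because a nonzero term requires $|\lambda-\lambda'|\le2^{1-j}<\rho(\lambda)$. Its operator norm and its squared Hilbert--Schmidt norm are therefore at most $C/K$. Apply (F1) with $x=3u$ and take a union over the $2^J$ choices of signs. Outside an event of probability $e^{-2u}$, this gives $\sum_j|E_j|\le Cu/J$.

Next, $|\phi_j(s)|\le C2^{-j}/(1+4^{-j}s^2)$, and by Poisson summation the Fourier series of this majorant is bounded by $Ce^{-2^j|x|}$. An arc of length $2^{-j}/4$ that meets $\Omega_j^1$ lies in a gap. Hence
$$
\sup_\lambda\int_{\Omega_j^1}e^{-2^j|\lambda-\lambda'|}\mu(d\lambda')\le C/K .
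$$
By Schur's test, the operator of the form $\|Y^{j,1}\|_j^2$ is at most $C/K$ times multiplication by $\mathbf 1_{\Omega_j^1}$. Each frequency belongs to at most four sets $\Omega_j^1$. Thus $\sum_j\|Y^{j,1}\|_j^2$ has mean at most $C$ and operator norm at most $C/K$.

Finally,
$$
\Esp\|R\|_j^2\le\sum_{|s|\le J}|\phi_j(s)|+\sum_{|s|>2^{3J}}|\phi_j(s)|+C2^{-J}\le CJ2^{-J}.
$$
So $\sum_j\|R\|_j^2$ has mean, and hence operator norm, at most $C/J$. Apply (F1) with $x=2u$ to these two nonnegative forms. With probability at least $1-3e^{-2u}\ge1-e^{-u}$,
$$
\sum_{j=J+1}^{2J}\big(|E_j|+G_j^2\big)\le Cu/J=CJ\tau^2 .
$$
On this event, at most $J/16$ terms exceed $16C\tau^2$. Step 1 and (\ref{split}) complete the proof.
\end{proof}

\subsection{Reweighting a stationary sequence}

Let $Y$ be a centered stationary Gaussian sequence, and let $\mathcal H$ be its closed linear span in $L^2(\Prob)$. For summable weights $c\ge0$, define
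$$
A_c:=I+\sum_sc(s)\,Y_s\otimes Y_s,\qquad d\Prob_c\propto\exp\Big(-\frac12\sum_sc(s)Y_s^2\Big)\,d\Prob .
$$
Diagonalizing $A_c$ shows that, under $\Prob_c$, the sequence $Y$ is centered Gaussian with covariance $\langle Y_s,A_c^{-1}Y_{s'}\rangle$. Its variances decrease as $c$ increases, whereas
$$
\df(c):=\tr(I-A_c^{-1})=\sum_sc(s)\,\Esp_cY_s^2
$$
increases with $c$.

\begin{lemma}\label{tilt}
Let $w$ be the weight of level $J$, and suppose that $\df(w)\le v$, where $J\le v\le J^3$. Under $\Prob_w$, the sequence $Y$ has the law of a sum $Y'+\xi$, where $(Y',\xi)$ satisfies the assumptions of Lemma \ref{fixed} with $\sigma^2=4v$.
\end{lemma}

\begin{proof}
Let $\widetilde w(s):=b^{-1}e^{-|s|/b}$ for all $s\in\Inter$. Write $\widetilde w=w+w_{\rm in}+w_{\rm out}$, where $w_{\rm in}$ is supported on $|s|\le J$ and $w_{\rm out}$ on $|s|>2^{5J}$.

\emph{Step 1: distant terms are negligible.}
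Let $L:=\lceil2v\rceil$ and $s_0:=J+1$. On the block $\mathcal B:=\{s_0,\ldots,s_0+L-1\}$, one has $w\ge1/(3b)$. Let $\Sigma$ be the covariance matrix of $(Y_s)_{s\in\mathcal B}$ under $\Prob$, and let $\kappa$ be its least eigenvalue. Then
$$
v\ge\df\big((3b)^{-1}\mathbf 1_{\mathcal B}\big)\ge\frac{L\kappa}{3b+\kappa},
$$
so $\kappa\le3b$. Apply (F4) to $\Sigma-\kappa I$, and call the atoms $\theta_1,\ldots,\theta_r$, where $0\le r<L$. Define
$$
Y^{(0)}:=Y,\qquad Y_s^{(l)}:=Y_{s+1}^{(l-1)}-e^{\mathrm{i}\theta_l}Y_s^{(l-1)}\quad(1\le l\le r).
$$
The polynomial $\prod_l(z-e^{\mathrm{i}\theta_l})$ vanishes at the atoms, and its coefficient vector has norm at most $2^L$. By stationarity, $\Esp|Y_s^{(r)}|^2\le4^L\kappa$ for all $s$. The same bound holds under $\Prob_w$, because $A_w\ge I$.

Write $\|\cdot\|_w$ for the norm of $L^2(\Prob_w)$, and set $\beta:=2^L\sqrt{3bv}$. We have just seen that $\|Y_s^{(r)}\|_w\le\beta$ for all $s$. Since $\df(w)\le v$, also $\|Y_s\|_w^2\le3bv$ on $\mathcal B$, so $\|Y_{s_0}^{(l)}\|_w\le\beta$ for $0\le l\le r$. Moreover,
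$$
\big|\,\|Y_{s+1}^{(l-1)}\|_w-\|Y_s^{(l-1)}\|_w\big|\le\|Y_s^{(l)}\|_w .
$$
Descending induction on $l$ gives $\|Y_s\|_w\le\beta(1+|s-s_0|)^r$. Since $L\le3J^3$, it follows for $|s|>2^{5J}$ that
$$
\Esp_wY_s^2\le3bv\,(4|s|)^{2L}\le3bv\,e^{|s|/(2b)} .
$$
Consequently,
\begin{equation}\label{tail}
\sum_sw_{\rm out}(s)\,\Esp_wY_s^2\le12\,vb\exp(-2^{J-1})\le1/b .
\end{equation}
In particular, $\df(w+w_{\rm out})\le v+1$. Adding $w_{\rm in}$ changes $A_c^{-1}$ by an operator of rank at most $2J+1$ and norm at most one. Hence $\df(\widetilde w)\le v+2J+2\le\sigma^2$.

\emph{Step 2: the weight $\widetilde w$ almost preserves stationarity.}
Let $A:=A_{\widetilde w}$, and let $U$ be the orthogonal operator on $\mathcal H$ with $UY_s=Y_{s+1}$. Consecutive values of $\widetilde w$ have a ratio between $e^{-1/b}$ and $e^{1/b}$. Therefore
$$
e^{-1/b}A\le UAU^*\le e^{1/b}A .
$$
The invertible operator $B:=A^{-1/2}UA^{1/2}$ thus satisfies $e^{-1/b}I\le BB^*\le e^{1/b}I$. Its polar decomposition provides an orthogonal operator $O$ with $\|B^{\pm1}-O^{\pm1}\|\le e^{1/(2b)}-1$.

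Set $f_s:=A^{-1/2}Y_s=B^sf_0$. Then
\begin{equation}\label{almost}
e^{-|s|/b}\|f_0\|^2\le\|f_s\|^2\le e^{|s|/b}\|f_0\|^2,\qquad
\|f_s-O^sf_0\|\le\big(e^{|s|/(2b)}-1\big)\|f_0\| .
\end{equation}
Since $\sum_se^{-2|s|/b}=\coth(1/b)\ge b$,
$$
\|f_0\|^2\le\sum_s\widetilde w(s)\|f_s\|^2=\df(\widetilde w)\le\sigma^2 .
$$
So $Y'_s:=O^sf_0$ is a stationary Gaussian sequence with variance at most $\sigma^2$. By (\ref{almost}), $\|f_s-Y_s'\|\le2^{-J}\sigma$ for $|s|\le2^{3J}$.

\emph{Step 3: returning to $w$.}
We have $\|f_s\|^2=\Esp_{\widetilde w}Y_s^2\le\Esp_wY_s^2$. By (\ref{tail}) and (\ref{almost}),
$$
\tr\big(A^{-1/2}(A-A_w)A^{-1/2}\big)=\sum_s(w_{\rm in}+w_{\rm out})(s)\|f_s\|^2\le\frac{(2J+1)\sigma^2+1}{b}\le2^{-3J}.
$$
Thus $(1-2^{-3J})A\le A_w\le A$, and $0\le A_w^{-1}-A^{-1}\le2^{1-3J}A^{-1}$. Under $\Prob_w$, the sequence $Y$ therefore has the law of $f+\xi'$, where $\xi'$ is centered Gaussian, independent of $f$, and $\Var\xi_s'\le2^{1-3J}\|f_s\|^2$. The sequence $\xi:=f-Y'+\xi'$ satisfies $\Var\xi_s\le2^{-J}\sigma^2$ for $|s|\le2^{3J}$.
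\end{proof}

\subsection{Proof of Theorem \ref{null}}\label{nullproof}

Take $t=0$, and write $T=T_J(0)$, $p=p_J$ and $\zeta:=C_0\sqrt u/J$, with $C_0\ge2$. Since $T\le2$, we may assume $\zeta\le2$, and hence $u\le J^2$.

Identify the quadratic form $S$ with its $p\times p$ matrix. The event $\{T>\zeta\}$ is an open subset of the space of observations. It is therefore enough to prove (\ref{dev}) after adding an independent Gaussian white noise to $Z$, and then to let its variance tend to zero. The polynomial $\det S$ is not identically zero, as a single impulse shows. So we may assume that $S$ is almost surely positive definite.

\emph{Step 1: reduction to one filter.}
For $a\in\Real^p$, define the event
$$
\mathcal E(a):=\big\{S(a)\le2u,\ \mbox{and }|Q_j(a)|>\zeta u/2\mbox{ for at least $J/4$ indices }j\big\}.
$$
If $T>\zeta$, there is $a_0$ with $S(a_0)=u$ and $|Q_j(a_0)|>\zeta u$ for at least $J/2$ indices. Put $\eta:=\zeta/24$, and let $a$ satisfy $S(a-a_0)\le\eta^2u$. Then $S(a)\le2u$, and the Cauchy--Schwarz inequality gives
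$$
\frac1J\sum_j|Q_j(a)-Q_j(a_0)|\le(2\eta+\eta^2)u\le\zeta u/8 .
$$
At most $J/4$ of these differences exceed $\zeta u/2$, so $\mathcal E(a)$ holds.

These filters $a$ form an ellipsoid. Its volume is at least $\eta^p(\det S)^{-1/2}$, because $u\ge p$. Also $\eta^{-p}\le(24\sqrt J)^{J/\log J}\le e^u$. By Fubini's theorem, and since $S(a)\le2u$ on $\mathcal E(a)$,
\begin{equation}\label{mix}
\Prob(T>\zeta)\le e^{2u}\int_{\Real^p}\Esp\Big[\sqrt{\det S}\;e^{-S(a)/2}\,\mathbf 1_{\mathcal E(a)}\Big]\,da .
\end{equation}
Let $\Prob^a$ be the probability with density proportional to $e^{-S(a)/2}$ with respect to $\Prob$. The observations are Gaussian under $\Prob^a$, and $\det S$ is a nonnegative polynomial of degree $2p$ in them. The Cauchy--Schwarz inequality and (F2) give
$$
\Esp^a\big[\sqrt{\det S}\,\mathbf 1_{\mathcal E(a)}\big]\le27^p\;\Prob^a(\mathcal E(a))^{1/2}\;\Esp^a\sqrt{\det S}.
$$
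Multiply by $\Esp e^{-S(a)/2}$ and insert the result in (\ref{mix}). Since $\int\sqrt{\det S}\,e^{-S(a)/2}da=(2\pi)^{p/2}$ and $(27\sqrt{2\pi})^p\le e^u$,
$$
\Prob(T>\zeta)\le e^{3u}\sup_a\Prob^a(\mathcal E(a))^{1/2}.
$$
It remains to show that $\Prob^a(\mathcal E(a))\le e^{-8u}$ for each deterministic $a$.

\emph{Step 2: one filter.}
Let $Y:=Y^a$ and write $S(a)=\sum_sc(s)Y_s^2$. Then $c\ge w$ and $\Prob^a=\Prob_c$.

Suppose first that $\df(c)\ge36u$. Under $\Prob_c$, the variable $S(a)$ has the law of $\sum\kappa_l\gamma_l^2$, where the $\kappa_l\in[0,1]$ are the eigenvalues of $I-A_c^{-1}$. Hence
$$
\Prob_c(S(a)\le2u)\le e^u\prod_l(1+\kappa_l)^{-1/2}\le e^{u-\df(c)/4}\le e^{-8u}.
$$

Suppose now that $\df(c)<36u$. Then $\df(w)\le36u$, and Lemma \ref{tilt} applies with $\sigma^2=144u$. In particular, $\overline P:=J^{-1}\sum_jP_j(a)$ satisfies $\Esp_w\overline P\le2C_1u$ for a constant $C_1$. By Jensen's inequality,
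\begin{equation}\label{dens}
\frac{d\Prob_c}{d\Prob_w}=\frac{e^{-\overline P/2}}{\Esp_we^{-\overline P/2}}\le e^{C_1u}.
\end{equation}
Apply Lemma \ref{fixed} under $\Prob_w$, with $(8+C_1)u$ in place of $u$, so that $\tau\le Cu/J$. If $S(a)\le2u$, at most $J/16$ indices have $P_j(a)>32u$. Therefore, outside an event of $\Prob_w$-probability $e^{-(8+C_1)u}$, the inequality $S(a)\le2u$ implies that all but at most $3J/16$ indices satisfy
$$
|Q_j(a)|\le C\Big(\frac{u^{3/2}}J+\frac{u^2}{J^2}\Big)\le C_2\,\frac{u^{3/2}}J .
$$
The constant $C_2$ does not depend on $C_0$. For $C_0\ge2C_2$, this excludes $\mathcal E(a)$. Now (\ref{dens}) gives $\Prob_c(\mathcal E(a))\le e^{-8u}$. \qed

\subsection{Proof of Theorem \ref{upper}}

\begin{lemma}\label{power}
Under Assumption G, let $J$ be a level with $2h_J\le n_i$ and $p\le p_J$, and let $0<\Delta\le\Delta_i(p)$. Then $\Prob(T_J(k_i^*)\le x\Delta)\le Cx^{1/3}$ for all $x>0$.
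\end{lemma}

\begin{proof}
Choose a deterministic filter $a$ with $\max(V_{i-1}(a),V_i(a))=1$ and $|V_i(a)-V_{i-1}(a)|\ge\Delta/2$. Since $p_J+d\le J$, the terms with $s<-J$ involve only segment $i-1$, and those with $s>J$ only segment $i$. Thus $\Esp S(a)\le C$ and
$$
\Esp Q_j(a)=\big(V_i(a)-V_{i-1}(a)\big)\sum_{J<s\le2^{3J}}\phi_j(s).
$$
As $J\to\infty$, the last sum tends to $\int_0^\infty\phi=1$, uniformly in $j\in(J,2J]$. So $\|Q_j(a)\|_2\ge\Delta/4$. Since $X$ is Gaussian, (F3) gives $\Prob(|Q_j(a)|\le x^{2/3}\Delta)\le Cx^{1/3}$.

Apply Markov's inequality to the number of indices for which this event occurs, and to $S(a)$. Outside an event of probability $Cx^{1/3}$, one has $\med_j|Q_j(a)|>x^{2/3}\Delta$ and $S(a)\le x^{-1/3}$. These imply $T_J(k_i^*)>x\Delta$.
\end{proof}

\emph{Proof of (i).}
A window containing no change lies in one segment, so Theorem \ref{null} applies to it. There are at most $N^2$ windows, and their levels satisfy $J\le3\log N$. Let $\mathcal G$ be the event that every flagged window contains a change. Taking $u=3\log N$ in (\ref{dev}) gives $\Prob(\mathcal G)\ge1-1/N$. Since the kept windows are disjoint, $\widehat m\le m$ on $\mathcal G$.

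For $x>0$, let $\mathcal G_i(x)$ be the event that every window $I_J(t)$ satisfying
$$
J\ge x,\qquad |t-k_i^*|\le2h_{2J},\qquad T_J(t)>3C_0/\sqrt J
$$
contains a change. Taking $u=9J$ in (\ref{dev}) and summing over levels,
\begin{equation}\label{local}
\Prob(\mathcal G_i(x)^c)\le\sum_{J\ge x}2^{10J+4}e^{-9J}\le\sum_{J\ge x}e^{-J}\le2e^{-x}.
\end{equation}
If a window of level $2J$ in a chain contains the change $k_i^*$, the center of the next window is within $2h_{2J}$ of $k_i^*$. By induction, on $\mathcal G\cap\bigcap_i\mathcal G_i(\log(2/\alpha))$ every interval $\widehat I(\alpha)$ contains a change. This event has probability at least $1-1/N-m\alpha$.

\emph{Proof of (ii).}
Write $k=k_i^*$. Let $M\ge\max(J_0,\log(2/\eps))$ be a constant to be chosen, and put $C_\eps:=8M$. Let $J_1$ and $J_2$ be the least levels such that
$$
J_1\ge M\Big(\frac{\sqrt{\log N}}\Delta+p\log(2p)\Big),\qquad J_2\ge M\big(\Delta^{-2}+p\log(2p)\big).
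$$
Each is at most twice its lower bound, and $p\le p_J$ whenever $J\ge\min(J_1,J_2)$. By (\ref{cond}), $4h_{J_1}\le e^{4J_1}\le n_i$.

Let $\mathcal F$ be the event that $I_{J_1}(k)$ is flagged and that $T_J(k)>3C_0/\sqrt J$ at all levels $J_2\le J\le J_1$. The levels form a geometric sequence, so Lemma \ref{power} gives
$$
\Prob(\mathcal F^c)\le CM^{-1/3}+C\sum_{J\ge J_2}(\Delta^2J)^{-1/6}\le CM^{-1/6}.
$$
By (\ref{local}), $M$ can be chosen, depending only on $\eps$, $\phi$ and $d$, so that $\mathcal F\cap\mathcal G\cap\mathcal G_i(J_2)$ has probability at least $1-\eps-1/N$. We argue on this event.

Since $I_{J_1}(k)$ is flagged, it meets a kept window of level at most $J_1$. That window contains a change and lies within distance $3h_{J_1}$ of $k$. It therefore contains the change $k$ and no other. It is the only such kept window, by disjointness.

Suppose that its chain has reached a window of level $2J$ containing the change $k$, with $J\ge J_2$. On $\mathcal F$ the center $t'=k$ is eligible, so the chain continues. On $\mathcal G_i(J_2)$ the next window contains a change. It lies within distance $3h_{J_1}$ of $k$, so this change is $k$. Hence the chain includes a window of level at most $J_2$ containing $k$.

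The later moves have total length at most $2h_{J_2}$, so $|\widehat k-k|\le3h_{J_2}$. Since $J_2\ge\log(2/\eps)$, the level of $\widehat I(\eps)$ is at most $J_2$, so $|\widehat I(\eps)|\le3h_{J_2}$ as well. Finally, $3h_{J_2}\le e^{4J_2}$ gives (\ref{rate}). \qed

\subsection{Proof of Theorem \ref{lower}}\label{lowerproof}

It is enough to construct $(Z_1,\ldots,Z_N)$. One then obtains $X$ by $d$ summations with zero initial values, and $X$ carries no more information than $Z$.

For $2\le n\le N/4$, let $\xi$ be the centered Gaussian vector indexed by $\Inter/N\Inter$ whose inverse covariance is the quadratic form
$$
\mathcal D(g,g):=\Lambda\Big(\frac1n\sum_tg_t^2+\sum_{r=1}^n\frac1{r^2}\sum_t(g_{t+r}-g_t)^2\Big).
$$
Its periodic extension is stationary. At a Fourier frequency $\lambda\in[-\pi,\pi]$, the eigenvalue of $\mathcal D$ is
$$
\Lambda\Big(\frac1n+\sum_{r=1}^n\frac{4\sin^2(r\lambda/2)}{r^2}\Big)\ge c\Lambda\Big(\frac1n+|\lambda|\Big).
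$$
For $|\lambda|\ge\pi/n$, this follows by keeping the terms with $r\le\pi/|\lambda|$; otherwise it is immediate. Averaging the inverse eigenvalues gives $\Var\xi_t\le C\Lambda^{-1}\log n$. Choose $\Lambda:=C_3\log n$ so that $\Var\xi_t\le1$.

Let $\gamma$ be a standard normal variable independent of $\xi$. For the indicator $g$ of an interval, or for $g=0$, set
$$
Z_t:=\gamma\,(1+2\Delta g_t)+\xi_t .
$$
Assumption G holds, with changes at the jumps of $g$. Each relative change of variance is at least $2\Delta/(1+2\Delta)\ge\Delta$. We may reveal $\gamma$ to the statistician. Given $\gamma$, the model is a Gaussian shift by $2\Delta\gamma g$.

\emph{Proof of (i).}
Take $g=0$ under the null hypothesis. Under the alternative, take $g^k:=\mathbf 1_{(k,k+n]}$, with $k$ uniform on $\{n,\ldots,N-2n\}$. This set has at least $N/4$ elements. For $r\le n$,
$$
g^k_{t+r}-g^k_t=\mathbf 1_{(k-r,k]}(t)-\mathbf 1_{(k+n-r,k+n]}(t).
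$$
The inner product of two such differences is at most $2(r-|k-k'|)_+$. Therefore
$$
\mathcal D(g^k,g^{k'})\le\Lambda\Big(3+2\log\frac n{|k-k'|+1}\Big)\mathbf 1_{|k-k'|<n}.
$$
Put $\beta:=8\Delta^2\gamma^2\Lambda$. Given $\gamma$, the chi-square divergence of the mixture from the null law is
$$
\chi^2=\Esp_{k,k'}\exp\big(4\Delta^2\gamma^2\mathcal D(g^k,g^{k'})\big)-1\le\frac8N\sum_{l=1}^n\Big(\big(e^{3/2}n/l\big)^\beta-1\Big),
$$
where $k'$ is an independent copy of $k$.

Choose $y$ with $\Prob(|\gamma|>y)\le\eps/2$. When $|\gamma|\le y$, the hypothesis gives $\beta\log n\le\eta\log N$, where $\eta:=8C_3y^2c_\eps^2$. Take $c_\eps$ small enough that $\eta\le1/16$.

If $n\ge\sqrt N$, then $\beta\le2\eta$, and comparison with an integral gives
$$
\chi^2\le\frac{8n}N\Big(\frac{e^{3\beta/2}}{1-\beta}-1\Big)\le C\eta .
$$
If $n<\sqrt N$, then $e^{3/2}n\le n^4$ gives $\chi^2\le8N^{-1/2}(N^{4\eta}-1)\le C\eta$.

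The total variation distance between the mixture and the null law is thus at most $\eps/2+\sqrt{C\eta}$. This is at most $\eps$ when $c_\eps$ is small enough, which proves (i).

\emph{Proof of (ii).}
Take $n=h^2$ and $g^k:=\mathbf 1_{(k,N]}$, for the $h$ instants $k=\lceil N/4\rceil+lh$, $0\le l<h$. Up to sign, $g^k-g^{k'}$ is the indicator of an interval of length at most $n$. The Kullback--Leibler divergence between two of the laws of $(\gamma,Z)$ is therefore
$$
2\Delta^2\,\mathcal D(g^k-g^{k'},g^k-g^{k'})\le2\Delta^2\Lambda\Big(1+2\sum_{r=1}^n\frac1r\Big)\le C\Delta^2\log^2h .
$$
By Fano's inequality, any rule for choosing among the $h$ instants has maximal error probability at least $1-(C\Delta^2\log^2h+\log2)/\log h$. The instant nearest to $\widetilde k$ is the correct one whenever $|\widetilde k-k_1^*|<h/2$. This proves (ii). \qed

\begin{thebibliography}{99}

\bibitem{BCF} R. Baranowski, Y. Chen, P. Fryzlewicz, Narrowest-over-threshold detection of multiple change points and change-point-like features, J. R. Stat. Soc. Ser. B 81 (2019).

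\bibitem{BG} J.-M. Bardet, A. Guenaizi, Data-driven semi-parametric detection of multiple changes in long-range dependent processes, arXiv:1801.02515.

\bibitem{BK} J.-M. Bardet, I. Kammoun, Detecting abrupt changes of the long-range dependence or the self-similarity of a Gaussian process, arXiv:0712.1456.

\bibitem{BWZ} S. Ben Hariz, J.J. Wylie, Q. Zhang, Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences, Ann. Statist. 35 (2007) 1802--1826.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{Bo} J. Bourgain, Pointwise ergodic theorems for arithmetic sets, Publ. Math. IH\'ES 69 (1989).

\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\Real^n$, Math. Res. Lett. 8 (2001) 233--248.

\bibitem{DM} B. Davis, I. Monroe, Randomly started signals with white noise, Ann. Probab. 12 (1984).

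\bibitem{PKL} V.H. de la Pe\~na, M.J. Klass, T.L. Lai, Pseudo-maximization and self-normalized processes, Probab. Surv. 4 (2007).

\bibitem{Fr} P. Fryzlewicz, Narrowest significance pursuit: inference for multiple change-points in linear models, J. Amer. Statist. Assoc. 119 (2024).

\bibitem{GS} U. Grenander, G. Szeg\H{o}, Toeplitz Forms and Their Applications, University of California Press, 1958.

\bibitem{Ja} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{KR} A. Khaleghi, D. Ryabko, Nonparametric multiple change point estimation in highly dependent time series, arXiv:1203.1515.

\bibitem{KMR} O. Kouamo, E. Moulines, F. Roueff, Testing for homogeneity of variance in the wavelet domain, arXiv:1106.1266.

\bibitem{LL} M. Lavielle, C. Lude\~na, The multiple change-points problem for the spectral distribution, Bernoulli 6 (2000).

\bibitem{Ry} D. Ryabko, An impossibility result for process discrimination, arXiv:0809.1053.

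\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret, Optimal change-point detection and localization, arXiv:2010.11470.

\end{thebibliography}

\end{document}
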